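\documentclass[11pt,oneside,letterpaper]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prop}[Thm]{Proposition}

\newcommand{\concept}[1]{\emph{#1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{The Capacity of Non-Attacking Kings in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic capacity of the non-attacking kings (NAK) constraint on $\ZZ^d$: as $d\to\infty$ it is $(1+o(1))\,2^{-d-1}\log_2 d$ bits per site. More generally, we consider the corresponding gas of hard $2\times\cdots\times2$ cubes at activity $d^{-b+o(1)}$, for any fixed $b\ge0$. We show that its pressure is $(\kappa(b)+o(1))\,2^{-d}\ln d$, where $\kappa(b)=\max_{r\ge1}(r-b)2^{-r}$. Consequently, for non-integer $b>0$ the packing fraction converges to a staircase taking the values $\frac14,\frac18,\frac1{16},\ldots$ These activities are exponentially larger than those covered by Weitz's condition for strong spatial mixing, and the proof uses no decay of correlations. It aligns the kings with a lattice by a weak external field, and then applies a cavity method which adds a whole dimension at each step.
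\end{abstract}

\section{Introduction}

A binary array indexed by $\ZZ^d$ satisfies the \emph{non-attacking kings} (NAK) constraint if no two of its 1's are at $\ell_\infty$-distance one. Equivalently, the 1's are the positions of disjoint cubes of side two. For $d=2$ this is one of the checkerboard constraints of Weeks and Blahut~\cite{weeks}, and in statistical physics it is the lattice gas of hard squares or cubes of side two~\cite{hadas,vigneshwar}. Its capacity $C_d$ is the number of bits that can be stored per site.

Wang, Yin and Zhong~\cite{wyz} approximated the capacities of several two-dimensional hard constraints by proving strong spatial mixing on the self-avoiding walk tree of Weitz~\cite{weitz}. NAK was the one constraint on which their method failed, and they asked what can be done in higher dimensions. There NAK moves far out of the reach of trees. The constraint graph has degree $3^d-1$, so Weitz's theorem covers only activities of order $3^{-d}$, whereas the capacity corresponds to activity $1$. The Bethe approximation predicts a capacity of order $d^23^{-d}$, which is exponentially too small. Indeed, placing kings only on $2\ZZ^d$, and noting that a block of side two holds at most one king, we get
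\[
2^{-d}\le C_d\le (d+1)2^{-d}.
\]

In this paper we close this gap. The truth is at neither end, and the optimal constant is reached by codes which leave half of the volume empty.

\subsection{Contributions}
All of the following statements are asymptotic as $d\to\infty$.
\begin{enumerate}
\item The capacity of the $d$-dimensional NAK constraint is $C_d=(1+o(1))\,2^{-d-1}\log_2d$.
\item For every fixed $b\ge0$ we find the leading term of the pressure at activity $d^{-b+o(1)}$. This includes all constant activities.
\item For non-integer $b>0$, every translation-invariant Gibbs measure at activity $d^{-b}$ has packing fraction $2^{-\lceil b\rceil-1}+o(1)$.
\end{enumerate}

The lower bounds come from a simple picture. Start from the lattice $2\ZZ^d$ and move a king by one step in each of $r$ directions. It now needs $2^r$ cells of the lattice, but the choice of directions stores about $r\log_2 d$ bits. The main work is to prove that nothing does better, although a general configuration is not close to any lattice and its kings may share cells in complicated ways. We do so in three steps. We first show that a field which favors even coordinates aligns the kings with a lattice at a negligible cost. We then prove a geometric bound on the number of clusters of displaced kings. Finally we show that this number controls the growth of the free energy from dimension $d-1$ to dimension $d$.

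\subsection{Related work}

Transfer matrix bounds for symmetric constraints go back to Calkin and Wilf~\cite{calkin}, and our reduction to a torus of side four is an instance of their argument. In~\cite{bui}, explicit bounds are given for symmetric nearest-neighbor constraints in any dimension. In~\cite{gamarnik}, capacities are computed under strong spatial mixing by a cavity method which adds one site at a time. For constraints imposed separately along each axis, the limit of the capacity as $d\to\infty$ is identified in~\cite{meyerovitch}; NAK is not of this type. Columnar order for $d=2$ at large activity is proved in~\cite{hadas}, and the case $d=3$ is studied numerically in~\cite{vigneshwar}. We are not aware of an earlier determination of the order of magnitude of $C_d$.

The closest earlier results concern perfect tilings of $\ZZ_4^d$ by cubes of side two. These correspond to unique sink orientations of the hypercube~\cite{schurr}, and Matou\v{s}ek~\cite{matousek} proved that there are $d^{\Theta(2^d)}$ of them. This does not bound $C_d$ in either direction: packings of $\ZZ_4^d$ need not extend to tilings~\cite{dutour}, and tilings of $\ZZ^d$ have zero capacity. Our \emph{classes} extend Schurr's \emph{phases}~\cite{schurr,borzechowski} from tilings to packings. Our lower bound uses families of disjoint subcubes, which were counted in the hypercube by Alon, Balogh and Potapov~\cite{abp}, and it rests on the theorem of Pippenger and Spencer~\cite{pippenger}. The separation argument in Section~\ref{sec:cover} is modeled on hyperplanes in cube complexes~\cite{sageev}.

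\section{Preliminaries}

\subsection{Kings in $d$ dimensions}
Two distinct sites $x,y$ of $\ZZ^d$, or of a discrete torus, \concept{attack} each other if $x_i-y_i\in\{0,\pm1\}$ for all $i$. A \concept{packing} is a set of sites, called \concept{kings}, no two of which attack each other. Equivalently, the cubes $x+\{0,1\}^d$ of the kings are disjoint. For a finite box or torus $\Lambda$ and an \concept{activity} $\lambda>0$, let $Z(\Lambda,\lambda)=\sum_F\lambda^{|F|}$, summed over the packings $F\subseteq\Lambda$.

\begin{Def}
The \concept{pressure} and the \concept{capacity} of the NAK constraint are
\[
P_d(\lambda)=\lim_{n\to\infty}\frac{\ln Z([n]^d,\lambda)}{n^d}
\qquad\text{and}\qquad
C_d=\frac{P_d(1)}{\ln 2}.
\]
\end{Def}

For $b\ge0$ we define
\[
\kappa(b)=\max_{r\in\{1,2,\ldots\}}\frac{r-b}{2^r}.
\]
The maximum is attained at $r$ whenever $r-2\le b\le r-1$. In particular $\kappa(b)>0$ and $\kappa(0)=\frac12$. Our main result is the following.

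\begin{Thm}\label{thm:main}
Fix $b\ge0$ and let $\lambda=d^{-b+o(1)}$. Then, as $d\to\infty$,
\[
P_d(\lambda)=\bigl(\kappa(b)+o(1)\bigr)\frac{\ln d}{2^d}.
\]
In particular, $C_d=(1+o(1))\,2^{-d-1}\log_2 d$.
\end{Thm}

Kings have density at most $2^{-d}$, so $2^d|P_d(\lambda)-P_d(\lambda')|\le|\ln(\lambda/\lambda')|$. It is therefore enough to treat $\lambda=d^{-b}$. Throughout the paper $b\ge 0$ is fixed.

\subsection{Reduction to a small torus}

\begin{Prop}\label{prop:torus}
For all $d$ and $\lambda$, we have $P_d(\lambda)\le4^{-d}\ln Z(\ZZ_4^d,\lambda)$.
\end{Prop}

\begin{proof}
Consider a torus with all sides at least $4$, one of which is $L$. Its partition function is $\mathrm{tr}\,T^L$, where $T$ is indexed by the packings of the cross-section. Here $T(S,S')=\lambda^{(|S|+|S'|)/2}$ if no king of $S$ equals or attacks a king of $S'$, and $T(S,S')=0$ otherwise. Since $T$ is real and symmetric, $\mathrm{tr}\,T^L\le(\mathrm{tr}\,T^4)^{L/4}$. Applying this in each direction in turn gives
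\[
Z([L-1]^d,\lambda)\le Z(\ZZ_L^d,\lambda)\le Z(\ZZ_4^d,\lambda)^{(L/4)^d},
\]
and we let $L\to\infty$.
\end{proof}

\subsection{Faces and classes}\label{sec:classes}

Let $Q=\{0,1\}^d$ be the hypercube graph, with addition modulo $2$ and unit vectors $e_1,\ldots,e_d$. Write a site of $\ZZ_4^d$ as $2u+s$ with $u,s\in\{0,1\}^d$. For a king $t$ at this site, we call $u$ its \concept{anchor} and $D(t)=\{i:s_i=1\}$ its set of \concept{odd directions}; the other directions are \concept{even}. The \concept{face} of $t$ is the subcube
\[
\Phi(t)=u+\mathrm{span}\{e_i:i\in D(t)\},
\]
viewed as a subgraph of $Q$. A direction $i$ \concept{separates} two kings if their anchors differ in coordinate $i$ and they are both odd or both even in $i$. This says that their $i$-th coordinates differ by $2$. Hence a set of kings is a packing if and only if every two of them are separated by some direction. In particular, the kings of a packing have distinct anchors.

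A packing is \concept{$R$-bounded} if $|D(t)|\le R$ for all its kings.

\begin{Prop}\label{prop:faces}
If the faces of two kings of a packing intersect, then the two kings have a common odd direction. In an $R$-bounded packing, each vertex of $Q$ lies in the faces of at most $2^R$ kings.
\end{Prop}

\begin{proof}
If $\Phi(t)$ meets $\Phi(t')$, then the anchors differ only in directions from $D(t)\cup D(t')$. So a separating direction is odd for one of the kings, hence for both. If $v\in\Phi(t)$, then the cube of $t$ covers $2^{d-|D(t)|}$ of the $2^d$ sites of $2v+\{0,1\}^d$. The second statement follows because the cubes are disjoint.
\end{proof}

\begin{Def}
Let $F$ be a packing and $i$ a direction. Join two kings of $F$ if no direction other than $i$ separates them. The connected components of this graph are the \concept{$i$-classes} of $F$.
\end{Def}

Joined kings must be separated by $i$. So the kings of an $i$-class are all odd or all even in $i$, and we call the class \concept{odd} or \concept{even} accordingly. We write
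\[
\omega(F)=\sum_{t\in F}|D(t)|,\qquad
k(F)=\sum_{i=1}^d\#\{\text{odd $i$-classes of }F\}.
\]
Classes in different directions are always regarded as different, so $\omega(F)$ is the total size of the odd classes.

For $0<z\le1$ and $R\in\{1,2,\ldots\}\cup\{\infty\}$, define
\[
Z_d^R(\lambda,z)=\sum_{F}\lambda^{|F|}z^{\omega(F)},
\]
summed over the $R$-bounded packings of $\ZZ_4^d$, and let $\mu^R_{d,\lambda,z}$ be the corresponding probability measure. Thus $Z_d^\infty(\lambda,1)=Z(\ZZ_4^d,\lambda)$.

Let $\FF_i$ denote the information consisting of the anchors of all kings and their sets $D(t)\setminus\{i\}$. It determines the $i$-classes, and every assignment of parities to the $i$-classes gives a packing. Call an $i$-class \concept{eligible} if $|D(t)\setminus\{i\}|<R$ for all its kings. The next proposition is now immediate.

\begin{Prop}\label{prop:indep}
Under $\mu^R_{d,\lambda,z}$ and conditionally on $\FF_i$, the parities of the $i$-classes are independent. An eligible class $C$ is odd with probability $z^{|C|}/(1+z^{|C|})\le\min\{\frac12,z^{|C|}\}$, and the other classes are even.
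\end{Prop}

\section{Codes from disjoint subcubes}

We first prove the lower bound in Theorem~\ref{thm:main}.

\begin{Thm}\label{thm:lower}
For every integer $r>b$, we have $2^dP_d(d^{-b})\ge\bigl((r-b)2^{-r}-o(1)\bigr)\ln d$.
\end{Thm}

The \concept{codegree} of two distinct vertices in a hypergraph is the number of edges containing both. We use the following theorem of Pippenger and Spencer, in the form that needs no lower bound on degrees.

\begin{Thm}[\cite{pippenger,kahn}]\label{thm:ps}
For every $h$ and $\epsilon>0$ there is $\eta>0$ with the following property. If an $h$-uniform hypergraph has all degrees at most $\Delta$ and all codegrees at most $\eta\Delta$, then its edges can be partitioned into at most $(1+\epsilon)\Delta$ matchings.
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n\ge4$ and $N=n^d$. Consider the $2^r$-uniform hypergraph on $\ZZ_n^d$ whose edges are the sets
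\[
E(v,S)=\Bigl\{v+\sum_{i\in S'}e_i:S'\subseteq S\Bigr\},\qquad v\in\ZZ_n^d,\quad S\subseteq[d],\quad|S|=r.
\]
It is regular of degree $D=2^r\binom dr$, and its codegrees are at most $rD/d$. To $E(v,S)$ assign the king $2v+\sum_{i\in S}e_i$ in $\ZZ_{2n}^d$. The cube of this king lies in the union of the blocks $2w+\{0,1\}^d$ with $w\in E(v,S)$. So distinct matchings give distinct packings.

To count matchings, fix $0<\epsilon<\frac16$ and a large constant $\Delta$, and keep each edge independently with probability $p=\Delta/D$. Then discard every kept edge which contains a vertex of degree more than $(1+\epsilon)\Delta$, or which shares two vertices with another kept edge. Given that an edge is kept, the first event has probability at most $\epsilon/2$ if $\Delta$ is large, by Chebyshev's inequality. The second has probability at most $4^rr\Delta/d$, which is at most $\epsilon/2$ for large $d$. The expected number of remaining edges is thus at least $(1-\epsilon)\Delta N/2^r$.

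The remaining hypergraph has codegrees at most $1$. By Theorem~\ref{thm:ps}, for large $\Delta$ its largest matching has expected size at least
\[
\frac{1-\epsilon}{(1+\epsilon)^2}\cdot\frac N{2^r}\ge(1-3\epsilon)\frac N{2^r}.
\]
No matching has more than $N/2^r$ edges. So with probability at least $\frac12$ some matching of size $m=\lceil(1-6\epsilon)N/2^r\rceil$ is kept. A given matching of this size is kept with probability $p^m$, so there are at least $p^{-m}/2$ of them. Therefore
\[
Z([2n]^d,d^{-b})\ge Z(\ZZ_{2n}^d,d^{-b})\ge\tfrac12\bigl(d^{-b}D/\Delta\bigr)^m.
\]
Letting $n\to\infty$ gives $2^dP_d(d^{-b})\ge(1-6\epsilon)2^{-r}\bigl((r-b)\ln d-O(1)\bigr)$, where the constant depends only on $r$ and $\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Aligning the kings with a lattice}

From now on we work on $\ZZ_4^d$. When $z=1$, a king has on average $d/2$ odd directions. We show that we may nevertheless take $z$ to be a small negative power of $d$, and allow only boundedly many odd directions per king.

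\begin{Thm}\label{thm:align}
For every $\epsilon>0$ there are $\delta>0$ and $R<\infty$ such that, for all sufficiently large $d$ and all $\lambda\le1$,
\[
\ln Z_d^\infty(\lambda,1)\le\ln Z_d^R(\lambda,d^{-\delta})+\epsilon\,2^d\ln d.
\]
\end{Thm}

\subsection{The effect of a weak field}

\begin{Lem}\label{lem:field}
Let $d\ge2$, $0<\theta\le1$ and $z=d^{-\theta}$. Under $\mu^\infty_{d,\lambda,z}$,
\[
\E\,\omega(F)\le\bigl(7+3\log_2(1/\theta)\bigr)2^d.
\]
\end{Lem}

\begin{proof}
For $y\in Q$, let $t_i(y)$ be the king anchored at $y+e_i$, if there is one. Let $M(y)$ be the number of directions $i$ such that $t_i(y)$ exists and is odd in $i$. Then $\sum_yM(y)=\omega(F)$. For $i\ne j$ consider the following events, each of which requires $t_i=t_i(y)$ and $t_j=t_j(y)$ to exist:
\begin{itemize}
\item $A_{ij}(y)$: the king $t_i$ is odd in $i$ and the king $t_j$ is odd in $j$;
\item $B_{ij}(y)$: the kings $t_i$ and $t_j$ belong to the same odd $i$-class.
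\end{itemize}
We claim that
\begin{equation}\label{eq:switch}
\Pr[A_{ij}(y)]\le\Pr[B_{ij}(y)]+2\Pr[B_{ji}(y)].
\end{equation}
Condition on $\FF_i$, and suppose that both kings exist and that $t_j$ is odd in $j$. If they lie in the same $i$-class, then $A_{ij}(y)$ implies $B_{ij}(y)$. If not, then by Proposition~\ref{prop:indep}, given that $t_i$ is odd in $i$, the king $t_j$ is even in $i$ with probability at least $\frac12$. In that case $i$ does not separate them. Their anchors differ only in $i$ and $j$, so $j$ is the only separating direction, and $B_{ji}(y)$ holds. This proves~\eqref{eq:switch}.

Let $C$ be an $i$-class. The pairs $(y,j)$ with $j\neq i$ and $t_i(y),t_j(y)\in C$ correspond to the ordered pairs of kings of $C$ whose anchors differ in $i$ and in exactly one other coordinate. Apply the bijection of $Q$ which replaces coordinate $i$ by the sum of all coordinates. Such pairs of anchors become adjacent. By the edge-isoperimetric inequality~\cite{hart}, $s$ vertices of a hypercube span at most $\frac s2\log_2s$ edges, so there are at most $|C|\log_2|C|$ such ordered pairs. Summing~\eqref{eq:switch} over $y$ and $i\ne j$ gives
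\[
\E\sum_yM(y)(M(y)-1)\le3\,\E\sum_{C\text{ odd}}|C|\log_2|C|,
\]
where $C$ ranges over classes in all directions.

A class with $|C|>2/\theta$ is odd with conditional probability at most $d^{-2}$. The total size of all classes is at most $d2^d$, and $\log_2|C|\le d$. So these classes contribute at most $2^d$ to the last expectation. The others contribute at most $\log_2(2/\theta)\,\E\,\omega(F)$. With $m=2^{-d}\E\,\omega(F)$, convexity yields
\[
m^2-m\le3m\log_2(2/\theta)+3.
\]
If $m\ge1$, then dividing by $m$ gives $m\le4+3\log_2(2/\theta)$, as required.
\end{proof}

\subsection{Kings with many odd directions}

\begin{Lem}\label{lem:tail}
For every $0<\delta\le1$ there is $A=A(\delta)$ such that, for all sufficiently large $d$ and all $\lambda$, under $\mu^\infty_{d,\lambda,d^{-\delta}}$ we have $\E\sum_{t\in F}|D(t)|^2\le A2^d$.
\end{Lem}

\begin{proof}
Call $(u,i)\in Q\times[d]$ an \concept{odd pair} if some king is anchored at $u$ and is odd in $i$. For every fixed $W\subseteq Q\times[d]$,
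\begin{equation}\label{eq:peierls}
\Pr[\text{all pairs in $W$ are odd}]\le d^{-\delta|W|}.
\end{equation}
Indeed, $\FF_i$ determines which pairs in directions other than $i$ are odd. Given $\FF_i$, any $w$ pairs in direction $i$ are all odd with probability at most $d^{-\delta w}$, by Proposition~\ref{prop:indep}. So~\eqref{eq:peierls} follows by removing one direction at a time.

For $y\in Q$, let $H_y$ be the graph on $[d]$ in which $\{i,j\}$ is an edge if a king is anchored at $y+e_i+e_j$ and is odd in both $i$ and $j$. The graphs $H_y$ have $\sum_t\binom{|D(t)|}2$ edges in total. Choose an integer $s=s(\delta)$ with $\delta\binom s2\ge2s+3$.

Suppose $H_y$ has more than $2s^2$ edges. Then it contains a star or a matching with $s$ edges $E_1,\ldots,E_s$, as one sees by considering a maximal matching. Let $t_1,\ldots,t_s$ be the corresponding kings. Any two of them, $t_p$ and $t_q$, are separated by some $i\in E_p\triangle E_q$, say $i\in E_p$. Then $t_p$ is odd in $i$, hence so is $t_q$, and we obtain an odd pair consisting of the anchor of $t_q$ and the direction $i$. Since $i$ belongs to no edge of the star or matching other than $E_p$, this odd pair determines $\{p,q\}$. We thus find $\binom s2$ distinct odd pairs. By~\eqref{eq:peierls} and a union bound over $E_1,\ldots,E_s$ and the separating directions, for large $d$,
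\[
\Pr[H_y\text{ has more than $2s^2$ edges}]\le d^{2s}\,4^{\binom s2}\,d^{-\delta\binom s2}\le d^{-2}.
\]
So $H_y$ has at most $2s^2+1$ edges in expectation. Together with Lemma~\ref{lem:field} and the identity $x^2=2\binom x2+x$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
The derivative of $\ln Z_d^\infty(\lambda,d^{-\theta})$ in $\theta$ is $-\ln d\cdot\E\,\omega(F)$. Integrating Lemma~\ref{lem:field} over $0<\theta\le\delta$, we get
\[
\ln Z_d^\infty(\lambda,1)-\ln Z_d^\infty(\lambda,d^{-\delta})\le\delta\bigl(12+3\log_2(1/\delta)\bigr)2^d\ln d.
\]
Choose $\delta$ so that the right side is at most $\frac\epsilon32^d\ln d$. Let $A=A(\delta)$, and choose $R\ge6A/\epsilon$.

By Lemma~\ref{lem:tail}, the packings with $\sum_t|D(t)|^2\le2A2^d$ carry at least half of $Z_d^\infty(\lambda,d^{-\delta})$. From such a packing remove all kings with $|D(t)|>R$. This does not decrease the weight, because $\lambda\le1$. The removed kings are determined by the set of their odd pairs, which has size at most $w=\frac\epsilon32^d$. The number of subsets of $Q\times[d]$ of size at most $w$ is at most $d^w(1+1/d)^{d2^d}\le d^we^{2^d}$. Hence
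\[
Z_d^\infty(\lambda,d^{-\delta})\le2\,d^we^{2^d}Z_d^R(\lambda,d^{-\delta}),
\]
and the theorem follows for large $d$.
\end{proof}

\section{The number of odd classes}\label{sec:count}

In this section $\delta>0$ and $R<\infty$ are fixed. The constant $\kappa(b)$ enters the upper bound through the following theorem.

\begin{Thm}\label{thm:classes}
Under $\mu^R_{d,\lambda,d^{-\delta}}$, uniformly in $\lambda$,
\[
\E\,k(F)\le\bigl(\kappa(b)+o(1)\bigr)2^d+b\,\E|F|.
\]
\end{Thm}

The inequality can fail for individual packings. For example, the $2^d$ kings of a lattice packing with one odd direction already form $2^{d-1}$ odd classes, and with two odd directions they form $2^d$. In such examples many odd classes of the same direction lie close together. We first show that this is rare, and then prove a deterministic bound which accounts for the exceptions.

\subsection{Clean classes}

For an $R$-bounded packing $F$, let $\Gamma\subseteq Q$ be the union of the faces of its kings. By Proposition~\ref{prop:faces}, this graph has maximum degree at most $R2^R$. An \concept{$i$-edge} is an edge in direction $i$. For an odd $i$-class $C$, let $U_C\subseteq\Gamma$ be the union of the faces of its kings.

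The graph $U_C$ is connected. Indeed, let $t,t'\in C$ be joined, and suppose their anchors differ in a direction $j\ne i$. Since $j$ does not separate them, it is odd for one of them. The direction $i$ is odd for both. So the anchors differ only within $D(t)\cup D(t')$, and the two faces intersect.

Put $K=\lceil2/\delta\rceil$ and $\ell=K2^R$.

\begin{Def}
An odd $i$-class $C$ is \concept{clean} if $|C|\le K$ and, for every other odd $i$-class $C'$, the distance in $\Gamma$ between $U_C$ and $U_{C'}$ is greater than $\ell$. A king is \concept{bad} if it belongs to an odd class that is not clean, and \concept{good} otherwise.
\end{Def}

\begin{Lem}\label{lem:bad}
Under $\mu^R_{d,\lambda,d^{-\delta}}$, the expected number of bad kings is $o(2^d)$, uniformly in $\lambda$.
\end{Lem}

\begin{proof}
Let $z=d^{-\delta}$. By Proposition~\ref{prop:indep}, the odd classes with more than $K$ kings have expected total size at most $d2^dz^K\le2^d/d$.

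Now condition on $\FF_i$. Take the union of the faces of the packing obtained by making all $i$-classes even, add its translate by $e_i$, and add all $i$-edges of $Q$. The resulting graph $\Gamma_i$ is determined by $\FF_i$, contains $\Gamma$, and has maximum degree at most $2R2^R+1$.

Let $C$ be an $i$-class with $|C|\le K$. If $C$ is odd but not clean, then another odd $i$-class has an anchor within distance $\ell+2R$ in $\Gamma_i$ of an anchor of $C$. The number of $i$-classes with such an anchor is at most a constant $B=B(R,K)$. Each is odd with probability at most $z$, independently of $C$. So
\[
\Pr[C\text{ is odd and not clean}\mid\FF_i]\le Bz\Pr[C\text{ is odd}\mid\FF_i].
\]
Summing over $C$ and $i$, these classes have expected total size at most $Bz\,\E\,\omega(F)\le BzR2^d=o(2^d)$.
\end{proof}

\subsection{A covering graph}\label{sec:cover}

Fix an $R$-bounded packing $F$. Attach a disc to $\Gamma$ along every closed walk of length at most $2\ell$, and take the universal cover of each component of the resulting complex. Let $\widetilde\Gamma$ be the disjoint union of the $1$-skeleta of these covers. It is a possibly infinite covering graph of $\Gamma$, with the following standard properties:
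\begin{itemize}
\item closed walks of length at most $2\ell$ lift to closed walks, which we call \concept{short};
\item the edge set of every closed walk in $\widetilde\Gamma$ is a sum, modulo $2$, of short closed walks;
\item deck transformations act transitively on the lifts of each vertex.
\end{itemize}
If $C$ is clean, then $U_C$ is connected and has at most $\ell$ vertices. All its cycles therefore lift to cycles, and its preimage is a disjoint union of copies of $U_C$. We call these the \concept{lifts} of $U_C$. The same holds for the face of any king of $C$.

\begin{Lem}\label{lem:separate}
Let $C$ be a clean $i$-class and $\widetilde U$ a lift of $U_C$. Every closed walk in $\widetilde\Gamma$ traverses $i$-edges of $\widetilde U$ an even number of times.
\end{Lem}

\begin{proof}
It suffices to consider a short closed walk $\gamma$ which contains a vertex $\tilde v$ of $\widetilde U$. Its projection is a closed walk in a hypercube, so $\gamma$ traverses $i$-edges an even number of times. We show that all of them belong to $\widetilde U$.

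Let $\tilde e$ be an $i$-edge of $\gamma$ and $\tilde w$ an endpoint of it. Some arc of $\gamma$ from $\tilde v$ to $\tilde w$ has length at most $\ell$. Write $v,w,e$ for the projections. The edge $e$ belongs to $U_{C'}$ for some odd $i$-class $C'$, and $U_{C'}$ is within distance $\ell$ of $U_C$. Since $C$ is clean, $C'=C$. The projected arc, followed by a path in $U_C$ from $w$ to $v$, is a closed walk of length at most $2\ell$, so it lifts to a closed walk. Hence $\tilde w$ lies in $\widetilde U$, and so does $\tilde e$.
\end{proof}

\subsection{Inserting the kings one at a time}

\begin{Lem}\label{lem:insert}
If an $R$-bounded packing $F$ has $n_{\mathrm{bad}}$ bad kings, then
\[
k(F)\le\kappa(b)\,2^d+b|F|+R\,n_{\mathrm{bad}}.
\]
\end{Lem}

\begin{proof}
We insert the good kings with $D(t)\ne\emptyset$ one at a time, in any order. Classes and the graph $\widetilde\Gamma$ always refer to the whole packing $F$.

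Let $G$ be the set of kings inserted so far, and let $\widetilde G\subseteq\widetilde\Gamma$ be the preimage of the union of their faces. For a clean class $C$ and a lift $\widetilde U$ of $U_C$, say that a component of $\widetilde G$ \concept{uses} $\widetilde U$ if it contains the lift in $\widetilde U$ of the face of some king of $C\cap G$. Let $n_C(G)$ be the number of components that use $\widetilde U$. By deck transformations it does not depend on the lift. Define the potential
\[
\Psi(G)=\sum_{C\text{ clean}}n_C(G).
\]

Let $t$ be the next king and $r=|D(t)|$. Let $f$ be the number of vertices of $\Phi(t)$ that lie in no face of a king of $G$. We claim that
\begin{equation}\label{eq:step}
\Psi(G\cup\{t\})-\Psi(G)\le\kappa(b)f+b.
\end{equation}
Fix a lift $\widetilde\Phi$ of $\Phi(t)$. For $i\in D(t)$ let $C_i$ be the $i$-class of $t$, which is clean, and let $\widetilde U_i$ be the lift of $U_{C_i}$ that contains $\widetilde\Phi$. Let $G_1,\ldots,G_q$ be the components of $\widetilde G$ that meet $\widetilde\Phi$, and put
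\[
A_p=\{i\in D(t):G_p\text{ uses }\widetilde U_i\},\qquad c=r-\sum_{p=1}^q|A_p|.
\]
After $t$ is inserted, $\widetilde\Phi$ and $G_1,\ldots,G_q$ lie in one component. So $n_{C_i}$ increases by at most $1-\#\{p:i\in A_p\}$; the other lifts of $\Phi(t)$ can only merge further components. For a class $C$ not containing $t$, the number $n_C$ does not increase. Thus the left side of~\eqref{eq:step} is at most $c$.

To bound $f$ we use the following observation. Suppose $i\in D(t)$, a king $t'\in G$ is odd in $i$, and a lift of $\Phi(t')$ lies in $G_p$ and meets $\widetilde U_i$. Then $t'\in C_i$, because $C_i$ is clean. So this lift is contained in $\widetilde U_i$, and $i\in A_p$. The observation has two consequences.
\begin{enumerate}
\item \emph{Each $A_p$ is nonempty.} The component $G_p$ contains a lifted face of some $t'\in G$ that meets $\widetilde\Phi$. By Proposition~\ref{prop:faces}, $t'$ is odd in some $i\in D(t)$, and so $i\in A_p$.
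\item \emph{$G_p$ contains at most $2^{|A_p|}$ vertices of $\widetilde\Phi$.} If $i\in D(t)\setminus A_p$, then $G_p$ contains no $i$-edge of $\widetilde U_i$. Join two common vertices of $G_p$ and $\widetilde\Phi$ by a path in $G_p$ and by a path in $\widetilde\Phi$. By Lemma~\ref{lem:separate}, the second path has an even number of $i$-edges. So the two vertices differ only in coordinates from $A_p$.
\end{enumerate}
A vertex of $\Phi(t)$ lies in an earlier face exactly when its lift in $\widetilde\Phi$ lies in $\widetilde G$. Hence $f\ge2^r-\sum_p2^{|A_p|}$.

If $c\le0$, then~\eqref{eq:step} is trivial. Suppose $c\ge1$. If $q=0$, then $f=2^r=2^c$. If $q\ge1$, then $c\le r-1$, and since all $|A_p|\ge1$,
\[
\sum_p2^{|A_p|}\le2^{\sum_p|A_p|}=2^{r-c}\le2^{r-1}.
\]
So $f\ge2^{r-1}\ge2^c$ in this case too. By the definition of $\kappa(b)$ we get $c\le\kappa(b)2^c+b\le\kappa(b)f+b$, which proves~\eqref{eq:step}.

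The numbers $f$ sum to at most $2^d$, so the final potential is at most $\kappa(b)2^d+b|F|$. Every odd class containing a good king is clean and contributes at least $1$ to the final potential. Every other odd class contains a bad king, and a king belongs to at most $R$ odd classes.
\end{proof}

Theorem~\ref{thm:classes} follows by taking expectations in Lemma~\ref{lem:insert} and applying Lemma~\ref{lem:bad}.

\section{Adding one dimension at a time}

It remains to turn the bound on odd classes into a bound on the partition function. Informally, each odd class chooses one of $d$ directions and so accounts for entropy $\ln d$. We make this precise by comparing consecutive dimensions.

\begin{Thm}\label{thm:cavity}
For fixed $\delta>0$ and $R<\infty$,
\[
\ln Z_d^R(d^{-b},d^{-\delta})\le\bigl(\kappa(b)+o(1)\bigr)2^d\ln d.
\]
\end{Thm}

\begin{proof}
Let $g(d)=2^{-d}\ln Z_d^R(d^{-b},d^{-\delta})$. Fix $d\ge2$, write $z=d^{-\delta}$, and define two weights on the $R$-bounded packings of $\ZZ_4^d$:
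\[
w(F)=d^{-b|F|-\delta\omega(F)},\qquad w'(F)=(d-1)^{-b|F|-\delta\omega(F)}.
\]
Let $\mathcal E$ be the set of these packings in which all kings are even in the last direction. Two such kings whose anchors differ in the last coordinate are automatically separated. So an element of $\mathcal E$ is an arbitrary pair of $R$-bounded packings of $\ZZ_4^{d-1}$, and
\[
\sum_{G\in\mathcal E}w'(G)=\exp\bigl(2^dg(d-1)\bigr).
\]

Let $F^\circ\in\mathcal E$ be obtained from $F$ by making all $d$-classes even. For $G\in\mathcal E$ put $X(G)=\prod_C(1+z^{|C|})$, where $C$ ranges over the eligible $d$-classes. The packings $F$ with $F^\circ=G$ have total weight $w(G)X(G)$. Hence, under $\mu^R_{d,d^{-b},z}$,
\[
\exp\bigl(2^d(g(d-1)-g(d))\bigr)=\E\left[\frac{w'(F^\circ)}{w(F^\circ)X(F^\circ)}\right].
\]
Since $\ln\frac d{d-1}\ge\frac1d$, we have $w'(F^\circ)/w(F^\circ)\ge e^{b|F|/d}$. Jensen's inequality gives
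\[
2^d\bigl(g(d)-g(d-1)\bigr)\le\E\ln X(F^\circ)-\frac bd\,\E|F|.
\]
By Proposition~\ref{prop:indep}, each eligible $d$-class satisfies
\[
\ln(1+z^{|C|})\le z^{|C|}\le(1+z)\Pr[C\text{ is odd}\mid\FF_d].
\]
The measure is invariant under permutations of the directions, so the expected number of odd $d$-classes is $\E\,k(F)/d$. Using $k(F)\le R2^d$, $z=o(1)$ and Theorem~\ref{thm:classes}, we obtain
\[
g(d)-g(d-1)\le\frac{(1+z)\,\E\,k(F)-b\,\E|F|}{d\,2^d}\le\frac{\kappa(b)+o(1)}d.
\]
Summing over the dimensions up to $d$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, fix $\epsilon>0$ and take $\delta$ and $R$ from Theorem~\ref{thm:align}. By Proposition~\ref{prop:torus} and Theorems~\ref{thm:align} and~\ref{thm:cavity},
\[
2^dP_d(d^{-b})\le2^{-d}\ln Z_d^\infty(d^{-b},1)\le\bigl(\kappa(b)+\epsilon+o(1)\bigr)\ln d.
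\]
Since $\epsilon$ is arbitrary, the theorem is proved.
\end{proof}

The \concept{packing fraction} of a translation-invariant measure on packings of $\ZZ^d$ is $2^d$ times the probability that the origin holds a king.

\begin{Cor}
Let $b>0$ be a fixed non-integer. As $d\to\infty$, every translation-invariant Gibbs measure of the NAK constraint on $\ZZ^d$ at activity $d^{-b}$ has packing fraction $2^{-\lceil b\rceil-1}+o(1)$.
\end{Cor}

\begin{proof}
Let $\lambda=d^{-b}$, let $\phi$ be the packing fraction, and let $N_n$ be the number of kings in $[n]^d$. Conditioning on the outside of this box gives, for every real $x$,
\[
\E\,e^{xN_n}\le\frac{Z([n]^d,\lambda e^x)}{Z([n-2]^d,\lambda)}.
\]
By Jensen's inequality, $x\phi\le2^d\bigl(P_d(\lambda e^x)-P_d(\lambda)\bigr)$. Near $b$ the function $\kappa$ is linear with slope $-2^{-r}$, where $r=\lceil b\rceil+1$. Taking $x=\pm\eta\ln d$ for a small fixed $\eta>0$ and applying Theorem~\ref{thm:main}, we get $\pm\phi\le\pm2^{-r}+o(1)$.
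\end{proof}

\section{Conclusions}
We have determined the capacity of the NAK constraint to leading order in high dimensions, together with its pressure at all activities $d^{-b+o(1)}$ with $b\ge0$. The results are asymptotic. They give no approximation scheme in a fixed dimension, and they do not show that the steps of the limiting packing fraction are phase transitions at finite $d$.

Two questions are left open. The first is whether the measure of maximal entropy on $\ZZ^d$ has long-range lattice order for large $d$, as the optimal codes suggest. The second is the case $b<0$, where we expect the same formula with $r=0$ included in the maximum.

\end{document}
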